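# The Optimal Dissimilarity Measure under Smooth Tone Mappings and the Optimal Binning for the Normalized Unexplained Variance (nUV)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized unexplained variance (nUV), also called Matching by Tone Mapping, uses binning to recognize a template under an unknown intensity transformation. We determine how well this task can be solved by *any* dissimilarity measure, for Gaussian noise and in the worst case over Lipschitz or Hölder tone mappings. For every template, the smallest recognizable signal energy is given, with asymptotically exact constant, by an extremal problem for the cross-product matrix of the distortion. In statistical terms, this is the sharp minimax detection boundary of a Hölder ball in the Euclidean norm, for every design. For gray-level templates and Lipschitz tone mappings, we then show that k-means binning with an explicit number of bins is asymptotically the best among all binnings and all least squares bases. It needs at most twice the energy required by the best possible measure. Equal width and equal frequency binning can lose a power of the template size.

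*Keywords:* dissimilarity, template matching, optimal binning, normalized unexplained variance, minimax detection, Hölder class

## 1. Introduction

A dissimilarity measure is useful to the extent that it separates distorted occurrences of a pattern from noise. When the distortion is an unknown function of the intensities, a measure must tolerate many such functions, and each degree of freedom it allows also lets it fit noise. This paper finds the best possible compromise. Two lines of earlier work are relevant.

*Template matching approaches.* Matching by Tone Mapping (MTM) [2], a relative of the correlation ratio [3], bins the template and reports the share of the variance of a window that the bins leave unexplained. Fazekas and Kovács [1] named this quantity nUV and asked which binning is ideal. They fixed the number of bins and approximated the expected score to first order. They showed that the best binning is then the one most aligned with the cross-product matrix of the distortion, and that this is k-means binning for spherical distortions centered at the template. Their analysis leaves open the number of bins, the actual error probabilities, and whether a different measure could do much better.

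*Minimax detection approaches.* In statistics, the same task is a test of no effect in regression, with the template as the design. For Hölder classes and regular designs, the order of the weakest detectable signal is classical [4]. Exact constants for Euclidean separation are known for ellipsoids [5] and for other bodies defined through the magnitudes of coefficients in an orthonormal basis [4]. A Hölder ball is not given in this form, and replacing its norm by an equivalent one changes the constant. Its exact constant is known for separation in the supremum norm [6]. To our knowledge, the Euclidean case has been open even for the equispaced design.

More is known up to constant factors. There are results for ellipsoids and other orthosymmetric bodies [7, 9], for F-tests on bins [8], and for Lipschitz densities with adapted bins [10]. An abstract characterization for arbitrary sets of alternatives appeared recently [11, 12]. These results neither give exact constants nor identify the best binning.

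The paper makes three contributions.

1. We find the sharp limit of all dissimilarity measures, for every template with a fixed number of channels and every Hölder exponent $s\le1$ (Theorem 1). The key step shows that an admissible cross-product matrix can be replaced, at almost no loss, by that of a distortion made of many small independent parts.
2. For gray-level templates and Lipschitz tone mappings, we find the optimal bins and their number. No other least squares basis improves on them (Theorem 2).
3. In the same setting, nUV with these bins is within a factor $2$ in energy of the best measure (Theorem 3). For uniformly spread intensities, the factor lies between $1.23$ and $1.29$.

Section 2 fixes the model, Section 3 contains the main results, Section 4 evaluates them on particular templates, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Brief Introduction to the nUV Measure and Problem Formulation

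The template $\mathbf t$ has $d$ pixels with values $t_i\in\mathbb R^m$, and ties are allowed. A window is a vector $\mathbf w\in\mathbb R^d$. The matrix $H=I-\mathbf 1\mathbf 1^T/d$ removes the mean. The Frobenius and operator norms are written $\|\cdot\|_F$ and $\|\cdot\|_{op}$. As in [1], $\operatorname{Cross}(\mathbf f)=\mathbb E\,\mathbf f\mathbf f^T$.

### 2.1. Piecewise constant approximation and its relaxation

For a positive semidefinite matrix $B=HBH$, let

$$D_B(\mathbf w)=1-\frac{\mathbf w^TB\mathbf w}{\|H\mathbf w\|^2}.$$

This measure is invariant to the offset and scale of the window. If $P$ is an orthogonal projection with $P\mathbf 1=\mathbf 1$, then

$$D_{PH}(\mathbf w)=\frac{\|\mathbf w-P\mathbf w\|^2}{\|H\mathbf w\|^2}$$

is the nUV of least squares regression on the range of $P$. The piecewise constant (PWC) nUV of [1, 2] is the case $P=A$, where $A$ averages over the bins. Piecewise linear, polynomial and spline regressions correspond to other choices of $P$.

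### 2.2. The optimality criterion

Let $0<s\le1$ and $L>0$. A tone mapping $\mathcal M:\mathbb R^m\to\mathbb R$ is *admissible* if

$$|\mathcal M(x)-\mathcal M(y)|\le L\|x-y\|^s\qquad\text{for all }x,y.$$

It need not be monotonic. Let $\mathcal F$ be the set of distorted templates $\mathbf f=(\mathcal M(t_i))_{i\le d}$ with $\mathcal M$ admissible. The set $\mathcal F_0=H\mathcal F\subset\mathcal F$ is compact, convex and symmetric. The *energy* of $\mathbf f$ is $\|H\mathbf f\|^2$.

A window is either noise $\boldsymbol\xi\sim\mathcal N(0,\sigma^2I)$ or a noisy distorted template $\mathbf f+\boldsymbol\xi$. A dissimilarity measure is any measurable real function $D$ of the window. It may depend on $\mathbf t$, $L$ and $\sigma$.

**Definition 1** (Critical energy). Fix error probabilities $\alpha,\beta\in(0,1)$. The critical energy $E(D)$ is the infimum of the levels $E\ge0$ for which some threshold $c$ satisfies

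$$\mathbb P(D(\boldsymbol\xi)<c)\le\alpha,\qquad \mathbb P(D(\mathbf f+\boldsymbol\xi)<c)\ge1-\beta\quad\text{for all }\mathbf f\in\mathcal F\text{ with }\|H\mathbf f\|^2\ge E.$$

The limit of all measures is $E^*=\inf_DE(D)$.

With $\Phi$ the standard normal distribution function, put

$$z_p=\Phi^{-1}(1-p),\qquad z=z_\alpha+z_\beta,\qquad \gamma=\sqrt2\,\sigma^2z.$$

Throughout, $m$, $s$, $\beta$ and a number $z_0>0$ are fixed, and $z\ge z_0$. The symbols $o(1)$, $O(\cdot)$ and $\ll$ refer to arbitrary sequences of problems in which $d$, $\mathbf t$, $L$, $\sigma$ and $\alpha$ may all vary. In particular, $\alpha$ may tend to zero, as it must when many windows are scanned.

## 3. The optimal measure and the optimal binning technique

### 3.1. The least favorable cross-product matrix

Let $\mathcal C$ be the set of matrices $\operatorname{Cross}(\mathbf f)$ of random vectors $\mathbf f\in\mathcal F_0$. It is compact and convex, and it contains $0$. Define

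$$R=\max\{\operatorname{tr}C:\ C\in\mathcal C,\ \|C\|_F\le\gamma\},\qquad U(B)=\max_{\mathbf f\in\mathcal F_0}\mathbf f^T(I-B)\mathbf f\ \ge 0. \tag{1}$$

Thus $U(B)$ is the largest energy that $B$ can leave unexplained.

**Lemma 1** (On the dual form of $R$). $R=\inf_{B\succeq0}\{U(B)+\gamma\|B\|_F\}$.

*Proof.* We have $U(B)=\max_{C\in\mathcal C}(\operatorname{tr}C-\langle B,C\rangle_F)$. Since $\mathcal C$ is compact and convex, the minimax theorem lets us take the infimum over $B$ first. The infimum of $\gamma\|B\|_F-\langle B,C\rangle_F$ is $0$ if $\|C\|_F\le\gamma$. Otherwise it is $-\infty$, as multiples of $C$ show. ∎

The product $\langle B,C\rangle_F$ is the alignment criterion of [1]. Here the cross-product matrix is chosen adversarially, and $\gamma\|B\|_F$ is the cost of flexibility.

### 3.2. Statistical analysis of the model

A small cross-product matrix does not by itself make a distortion hard to detect. A strong wave with a random frequency can have a small one, and yet a search over frequencies finds it. The next proposition overcomes this difficulty and is the central step of the paper.

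**Proposition 1** (On the localization of distortions). For every $\varepsilon\in(0,1)$ there is $K=K(\varepsilon,m,s)$ with the following property. For every template and all $L,\gamma,E>0$, at least one of these statements holds.

(a) There is $B=HBH$ with
$$0\preceq B\preceq KI,\qquad \operatorname{tr}B\le KE^2/\gamma^2,\qquad U(B)+\gamma\|B\|_F\le E.$$

(b) There are independent symmetric random vectors $\mathbf g_j$, supported on fixed disjoint sets of pixels, whose sum $\mathbf g$ always belongs to $\mathcal F$, and
$$\|\mathbf g_j\|^2\le K\gamma^2/E,\qquad \mathbb E\|\mathbf g\|^2\ge(1-\varepsilon)E,\qquad \|\operatorname{Cross}(\mathbf g)\|_F\le\gamma.$$

*Proof.* Given in Appendix A. ∎

The first alternative yields a good measure, and the second defeats all measures.

**Proposition 2** (On the performance of quadratic measures). Let $K$ be fixed and $E\gg\sigma^2z^2$. Suppose that $B=HBH$, $0\preceq B\preceq KI$ and $U(B)+\gamma\|B\|_F\le E$. Then the measure $-\mathbf w^TB\mathbf w$ has critical energy at most $(1+o(1))E$. If also $\operatorname{tr}B\le KE^2/\gamma^2$ and $E\ll\gamma\sqrt d$, then $E(D_B)\le(1+o(1))E$.

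*Proof.* Given in Appendix B. ∎

**Proposition 3** (On distortions with small independent parts). Fix $\varepsilon\in(0,1)$. Let $\mathbf g=\sum_j\mathbf g_j$, where the $\mathbf g_j$ are independent, symmetric, and lie in fixed mutually orthogonal subspaces. Suppose that $\|\mathbf g_j\|^2\le h\ll\sigma^2$ for all $j$ and that $\|\operatorname{Cross}(\mathbf g)\|_F\le(1-\varepsilon)\gamma$. Then every rule, randomized or not, that accepts $\boldsymbol\xi$ with probability at most $\alpha$ accepts $\mathbf g+\boldsymbol\xi$ with probability at most $\Phi(z_\beta-\varepsilon z)+o(1)$.

*Proof.* Given in Appendix C. ∎

**Theorem 1** (On the limit of all dissimilarity measures). For every $\varepsilon>0$ there is $c=c(\varepsilon,m,s,\beta,z_0)$ such that, for every template and all $L,\sigma,\alpha$,

$$|E^*-R|\le\varepsilon R+c\,\sigma^2z^2. \tag{2}$$

In particular, $E^*=(1+o(1))R$ whenever $R\gg\sigma^2z^2$. If in addition $R\ll\gamma\sqrt d$, there are matrices $B$ with $E(D_B)=(1+o(1))E^*$.

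*Proof.* Let $\varepsilon\in(0,1)$, and first suppose that $E\ge(1+\varepsilon)R$ and $E\gg\sigma^2z^2$. Apply Proposition 1 with $\varepsilon/4$. Centering does not increase the Frobenius norm of a cross-product matrix, and it lowers the trace by at most that norm. Alternative (b) would therefore give $R\ge(1-\varepsilon/4)E-\gamma$. This is eventually false, since $\gamma\ll E$. So (a) holds, and Proposition 2 gives $E^*\le(1+o(1))E$.

Next suppose that $R\gg\sigma^2z^2$, and apply Proposition 1 with $E=(1-\varepsilon)R$. Lemma 1 excludes (a). Multiply the vector from (b) by $\sqrt{1-\varepsilon}$ and call the result $\mathbf g$. It satisfies the assumptions of Proposition 3 with $h=K\gamma^2/E$. Moreover,

$$\operatorname{var}\|\mathbf g\|^2\le h\,\mathbb E\|\mathbf g\|^2,\qquad \mathbb E\|\mathbf g-H\mathbf g\|^2\le\|\operatorname{Cross}(\mathbf g)\|_{op}\le h.$$

Hence $\|H\mathbf g\|^2\ge(1-\varepsilon)^4R$ with probability tending to one. A measure with critical energy below $(1-\varepsilon)^4R$ would accept $\mathbf g+\boldsymbol\xi$ with probability at least $\Phi(z_\beta)-o(1)$, contrary to Proposition 3. Thus $E^*\ge(1-o(1))R$.

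The sequences were arbitrary. So there is $c_1$ such that the two $o(1)$ terms are at most $\varepsilon$ once $E$, respectively $R$, is at least $c_1\sigma^2z^2$. Taking $E=(1+\varepsilon)R+c_1\sigma^2z^2$ and renaming $\varepsilon$ proves (2). The last claim follows from the second part of Proposition 2, with $\varepsilon$ tending to zero slowly. ∎

Both conditions on $R$ have a simple meaning. Energy $\sigma^2z^2$ is needed even when the tone mapping is known. Energy of order $\gamma\sqrt d$ is detected by the variance of the window alone, without using the template. The range between them is where the choice of the measure matters.

### 3.3. The optimal bins and their number

Let

$$Q_b=\min_{c_1,\dots,c_b\in\mathbb R^m}\sum_{i=1}^d\min_k\|t_i-c_k\|^{2s},\qquad G=\min_{b\ge1}\left\{L^2Q_b+\gamma\sqrt{b-1}\right\}. \tag{3}$$

For $s=1$, $Q_b$ is the k-means cost. Let $\hat b$ attain $G$. Let $\hat A$ be the binning that assigns each pixel to the nearest of $\hat b$ optimal centers, and write $\hat D=D_{\hat AH}$.

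On each bin, the mean of $\mathbf f$ approximates $\mathbf f$ at least as well as $\mathcal M(c_k)$ does. Therefore

$$R\le U(\hat AH)+\gamma\|\hat AH\|_F\le G,\qquad \operatorname{tr}(\hat AH)\le\hat b-1\le G^2/\gamma^2. \tag{4}$$

The next lemma is the classical perfect spline argument from the theory of $n$-widths [15], applied to the template.

**Lemma 2** (On the relation of any regression to k-means). Let $m=s=1$, and let $P$ be an orthogonal projection of rank $b$ with $P\mathbf 1=\mathbf 1$. There is $\mathbf f_0\in\mathcal F_0$ with $P\mathbf f_0=0$ and $\|\mathbf f_0\|^2\ge L^2Q_b$.

*Proof.* By the Hobby–Rice theorem [14], any $b-1$ integrable functions on an interval are orthogonal to some $\pm1$-valued step function $\chi$ with at most $b-1$ sign changes. Apply this on $[\min t_i,\max t_i]$ to the functions $x\mapsto\sum_{i:t_i>x}u_i$, where $\mathbf u$ runs through a basis of the range of $PH$.

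The tone mapping $\mathcal M(x)=L\int_{\min t_i}^x\chi$ then gives $\mathbf f\in\mathcal F$ with $PH\mathbf f=0$. It has slope $\pm L$ on each of at most $b$ intervals. The energy of $\mathbf f$ is at least the sum of its squared deviations from the means of these intervals, which is at least $L^2Q_b$. Take $\mathbf f_0=H\mathbf f$. ∎

**Lemma 3** (On distortions missed by a regression). Let $P$ be an orthogonal projection of rank $b$ with $P\mathbf 1=\mathbf 1$, and fix $\varepsilon\in(0,1)$. Consider a threshold on $D_{PH}$ that accepts $\boldsymbol\xi$ with probability at most $\alpha$. It accepts $\mathbf f+\boldsymbol\xi$ with probability

- at most $\alpha$, if $PH\mathbf f=0$;
- at most $\Phi(z_\beta-\varepsilon z)+o(1)$, if $b\gg z^2$ and $\|PH\mathbf f\|^2\le\delta:=(1-\varepsilon)\gamma\sqrt{b-1}$.

Both bounds are eventually smaller than $1-\beta$.

*Proof.* We have $D_{PH}=Y/(X+Y)$, where $X=\|PH\mathbf w\|^2$ and $Y=\|\mathbf w-P\mathbf w\|^2$ are independent scaled noncentral chi-square variables. The acceptance probability depends only on $\|PH\mathbf f\|$ and $\|\mathbf f-P\mathbf f\|$. It is nondecreasing in the first and nonincreasing in the second. This proves the first bound.

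In the second case, the probability is at most its value at $\mathbf g=\sqrt{\delta/(b-1)}\sum_j\pm\mathbf u_j$, where the $\mathbf u_j$ form an orthonormal basis of the range of $PH$. Choose the signs independently at random and apply Proposition 3. ∎

**Theorem 2** (On the optimal binning). Let $m=s=1$ and $\sigma^2z^2\ll G\ll\min\{\gamma\sqrt d,\ L^2Q_1\}$. Then

$$E(\hat D)=(1+o(1))G,\qquad E(D_{PH})\ge(1-o(1))G$$

for all orthogonal projections $P$ with $P\mathbf 1=\mathbf 1$, whatever their rank.

Here $L^2Q_1$ is the largest admissible energy. The added condition says that the template at full contrast is well above the critical level.

*Proof.* The upper bound follows from (4) and Proposition 2.

For the lower bound, let $P$ have rank $b$ and fix $\varepsilon\in(0,1)$. If $\gamma\sqrt{b-1}\ge\varepsilon G$, put $\delta=\min\{G,(1-\varepsilon)\gamma\sqrt{b-1}\}$; along such terms of the sequence, $b\gg z^2$. Otherwise put $\delta=0$. Let $\theta=(\delta/(L^2Q_1))^{1/2}=o(1)$. With $\mathbf f_0$ from Lemma 2, set

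$$\mathbf f=(1-\theta)\mathbf f_0\pm\theta LH\mathbf t\in\mathcal F_0,$$

choosing the sign that makes the cross term in $\|\mathbf f\|^2$ nonnegative. Then $\|PH\mathbf f\|^2\le\delta$, so Lemma 3 gives $E(D_{PH})\ge\|\mathbf f\|^2$ eventually. Finally, $L^2Q_b+\gamma\sqrt{b-1}\ge G$ implies in each case that

$$\|\mathbf f\|^2\ge(1-\theta)^2L^2Q_b+\delta\ge(1-\varepsilon-o(1))G.\qquad ∎$$

This binning is easy to compute. After sorting, $Q_1,\dots,Q_b$ can be found in $O(bd)$ time [18]. The search in (3) can stop once $\gamma\sqrt{b-1}$ exceeds the best value found so far.

### 3.4. The price of binning

**Proposition 4** (On rounding to a binning). If $m=s=1$, every template satisfies

$$R\le G\le2R+\gamma.$$

In general, $R\le G\le c(m,s)(R+\gamma)$.

*Proof.* Given in Appendix D. ∎

**Theorem 3** (On the near optimality of PWC nUV). For every template, $E^*+\sigma^2z^2$ and $G+\sigma^2z^2$ agree up to a factor that depends only on $m,s,\beta,z_0$. If $\sigma^2z^2\ll G\ll\gamma\sqrt d$, then $E(\hat D)\le(c(m,s)+o(1))E^*$, and for $m=s=1$,

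$$E(\hat D)\le(2+o(1))\,E^*.$$

*Proof.* The first claim follows from (2) with $\varepsilon=1/2$, Proposition 4 and $\gamma=O(\sigma^2z^2)$. In the stated range, Proposition 4 gives $R\gg\sigma^2z^2$, so $E^*=(1+o(1))R$. By (4) and Proposition 2, $E(\hat D)\le(1+o(1))G$. Apply Proposition 4 again. ∎

Thus, for gray-level templates, no measure gains asymptotically more than about 3 dB over k-means nUV in this model. This includes mutual information and learned measures.

The results also describe the AUC score used in [1]. For fixed $z$, the matrices and distortions in the proofs depend on $(\alpha,\beta)$ only through $z$. The bounds therefore apply to the whole ROC curve $\alpha\mapsto\Phi(z-z_\alpha)$, whose area is $\Phi(z/\sqrt2)$.

## 4. Results for Particular Templates

### 4.1. Uniformly spread intensities

The following case is the classical equispaced regression design.

**Corollary 1** (On the exact constant). Let $m=1$, $t_i=(i-\tfrac12)/d$ and $N=(L^2d/\gamma)^{2/(4s+1)}$. There is a constant $\kappa_s\in(0,\infty)$, given by (E.1), such that $z^2\ll N\ll d$ implies

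$$E^*=(\kappa_s+o(1))\,\gamma\sqrt N.$$

For $s=1$ we have $0.780\le\kappa_1\le0.812$, whereas

$$E(\hat D)=\left(\tfrac54\,3^{-1/5}+o(1)\right)\gamma\sqrt N\approx1.003\,\gamma\sqrt N,\qquad \hat b=(1+o(1))\left(\frac{L^2d}{3\gamma}\right)^{2/5}.$$

*Proof.* Given in Appendix E. ∎

Binning is therefore strictly suboptimal here, by about 1 dB. At a fixed noise level, the optimal number of bins grows like $d^{2/5}$. This lies between the Rice rule and the square root rule tried in [1].

### 4.2. A note on equal width and equal frequency binning

**Proposition 5** (On the loss of the customary binnings). Let $m=s=1$, and fix $\alpha$ and $\sigma$. There are templates and values of $L$, with $d\to\infty$, for which every equal width and every equal frequency binning $A$ satisfies

$$E(D_{AH})\ge c\,d^{2/15}E(\hat D),$$

where $c>0$ is a constant. The number of bins is arbitrary, and empty bins are discarded.

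*Proof.* Take $k^{15}$ equally spaced values in $[0,1)$ together with $1,2,\dots,k^5$, and let $L^2=\gamma k^{-25/2}$. Using $k$ bins for each group gives $Q_{2k}\le2k^{13}$, so $G\le4\gamma\sqrt k$. Proposition 2 yields $E(\hat D)\le(4+o(1))\gamma\sqrt k$. It remains to find a missed distortion with energy of order $\gamma k^{5/2}$.

Suppose that $A$ has at least $k^5$ bins. Since $L^2Q_1$ has order $\gamma k^{5/2}$, a small constant multiple of $LH\mathbf t$ is missed by Lemma 3.

Suppose that $A$ has fewer bins. An equal width binning then has width at least $1$, so one bin contains at least half of the first group. In an equal frequency binning, the last bin contains the entire second group. In both cases, one bin contains an arithmetic progression of consecutive template values whose sum of squared deviations has order $k^{15}$.

Place tents of slope $L$ and opposite signs on the two halves of this progression. The resulting $\mathbf f$ satisfies $A\mathbf f=0$ and has energy of order $L^2k^{15}=\gamma k^{5/2}$. Lemma 3 applies again. ∎

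## 5. Conclusions

Under Hölder tone mappings and Gaussian noise, the cross-product matrix of the distortion determines the limit of all dissimilarity measures, including the leading constant. A relaxed form of nUV attains this limit. For gray-level templates and Lipschitz tone mappings, the optimal binning is k-means binning, with the number of bins that minimizes $L^2Q_b+\gamma\sqrt{b-1}$. It loses asymptotically at most a factor $2$ in energy.

The results assume that $L/\sigma$ is known and that $s\le1$. The constant in (2) is very large for small $\varepsilon$, and we have not tested the asymptotic formulas on small templates. We also give no efficient algorithm for the optimal matrix $B$ and no closed form for $\kappa_s$.

## Appendix A. Proof of Proposition 1

Rescale the template so that $L=1$, and put $\varrho_{ij}=\|t_i-t_j\|^s$, which satisfies the triangle inequality. A vector belongs to $\mathcal F$ exactly when $|f_i-f_j|\le\varrho_{ij}$ for all $i,j$. Indeed, one may then take $\mathcal M(x)=\min_i(f_i+\|x-t_i\|^s)$.

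We take $\varepsilon<1/32$ and prove the statement with $32\varepsilon$ in place of $\varepsilon$. The constant $K\ge1$ is chosen last.

*Step 1: duality.* Let $\eta=\gamma^2/(KE)$, and minimize

$$U(B)+\gamma\|B\|_F+\eta\operatorname{tr}B\qquad\text{over }0\preceq B\preceq KI.$$

If the minimum is at most $E$, then $HBH$ satisfies (a) for a minimizer $B$. Otherwise the minimax theorem gives $C\in\mathcal C$ such that

$$\operatorname{tr}C-\langle B,C\rangle_F+\gamma\|B\|_F+\eta\operatorname{tr}B>E\qquad\text{for all }0\preceq B\preceq KI. \tag{A.1}$$

Functions of matrices are applied to the eigenvalues. Let $C'=(C-\eta)_+$. If $\|C'\|_F\le\gamma$, put $C_2=0$ and $B=0$. Otherwise choose $\theta>0$ with $\|\min(C',\theta)\|_F=\gamma$, and put

$$C_2=(C'-\theta)_+,\qquad B=(K/\theta)\min(C',\theta).$$

In both cases, (A.1) reads $\operatorname{tr}C-K\operatorname{tr}C_2>E$.

The matrix $C_1=C-C_2$ is the sum of $\min(C,\eta)$ and a positive semidefinite matrix of Frobenius norm at most $\gamma$. Multiply $C$, $C_1$ and $C_2$ by $E/\operatorname{tr}C<1$. The first summand of $C_1$ then has squared Frobenius norm at most $\eta E=\gamma^2/K$. We obtain $C=C_1+C_2\in\mathcal C$ with $C_1,C_2\succeq0$ and

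$$\operatorname{tr}C=E,\qquad \|C_1\|_F\le(1+K^{-1/2})\gamma,\qquad \operatorname{tr}C_2\le E/K. \tag{A.2}$$

Let $\mathbf f\in\mathcal F_0$ be random with $\operatorname{Cross}(\mathbf f)=C$, and let $v_i=\sqrt{C_{ii}}$. By Minkowski's inequality, $|v_i-v_j|\le\varrho_{ij}$.

*Step 2: blocks.* For a constant $a\ge1$ fixed in Step 3, define

$$r_i=\min_j(\varrho_{ij}+av_j).$$

Then $v_i\le r_i\le av_i$ and $|r_i-r_j|\le\varrho_{ij}$. Pixels with $r_i=0$ carry no energy and are set aside. We partition the others by random shifts, a device familiar from Lipschitz extension [13].

Cut the real line into half-open bands by a uniformly shifted lattice $\mathcal Z$ of spacing $2/\varepsilon^2$. Assign pixel $i$ to the band that contains $\log r_i$. For a band with upper end $\log\bar r$, let $\ell=(\bar r/\varepsilon)^{1/s}$. Cut $\mathbb R^m$ by a uniformly shifted grid of cubes of side $2m\ell/\varepsilon$, and let $\mathcal Y$ be the union of their faces.

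A *block* consists of the pixels of one band whose values lie in one cube. With $\ell$ and $\mathcal Y$ taken from the band of $i$, put

$$\varphi_i=\min\left\{1,\ \varepsilon\operatorname{dist}(\log r_i,\mathcal Z),\ \big(\operatorname{dist}(t_i,\mathcal Y)/\ell\big)^s\right\}.$$

Each of the last two terms is below $1$ with probability at most $\varepsilon$. We can therefore fix the shifts so that

$$\sum_{i:\varphi_i<1}v_i^2\le2\varepsilon E. \tag{A.3}$$

Suppose that $0<r_j\le r_i$. Then $r_j\log(r_i/r_j)\le\varrho_{ij}$, and $r_j/\ell^s\le\varepsilon$ for the band of $j$. Consequently,

$$\begin{aligned} r_j|\varphi_i-\varphi_j|&\le\varepsilon\varrho_{ij}&&\text{if $i,j$ lie in the same block,}\\ r_j\max(\varphi_i,\varphi_j)&\le\varepsilon\varrho_{ij}&&\text{otherwise.}\end{aligned} \tag{A.4}$$

For the second line, note that either a point of $\mathcal Z$ lies between $\log r_j$ and $\log r_i$, or the pixels share a band and the segment $[t_i,t_j]$ meets $\mathcal Y$.

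Write $r_{\mathcal I}=\min_{i\in\mathcal I}r_i$ for a block $\mathcal I$. Its cube has $\varrho$-diameter at most

$$(2m^{3/2}/\varepsilon)^s\,\varepsilon^{-1}e^{2/\varepsilon^2}\,r_{\mathcal I}.$$

For every $\delta>0$, the block thus splits into at most $n(\delta)$ parts of $\varrho$-diameter at most $\delta r_{\mathcal I}$. The number $n(\delta)$ depends only on $\delta,\varepsilon,m,s$. In particular, it does not depend on $a$.

*Step 3: $r$ is almost an envelope of $\mathbf f$ on each block.* Set $a=\sqrt{n(\varepsilon)}/\varepsilon$, and split a block $\mathcal I$ with $\delta=\varepsilon$. In each part choose a pixel $j$, and choose $j'$ with $r_j=\varrho_{jj'}+av_{j'}$. Let $Z_j=f_{j'}/v_{j'}$, or $Z_j=0$ if $v_{j'}=0$. For $i$ in the same part, almost surely,

$$|f_i|\le\varrho_{ij}+\varrho_{jj'}+|f_{j'}|\le r_i\left[\varepsilon+(1+\varepsilon)(1+|Z_j|/a)\right].$$

Since $\mathbb E\max_jZ_j^2\le n(\varepsilon)$, Minkowski's inequality gives

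$$\mathbb E\max\Big\{1,\ \max_{i\in\mathcal I}f_i^2/r_i^2\Big\}\le\big(\varepsilon+(1+\varepsilon)^2\big)^2\le(1+4\varepsilon)^2. \tag{A.5}$$

*Step 4: heavy blocks are negligible.* Let $C^{\mathcal I}$ denote the principal submatrix of $C$ on $\mathcal I$. Split $\mathcal I$ with $\delta=1/a$ into at most $n=n(1/a)$ parts. Within a part, $\varrho_{ij}\le\min(v_i,v_j)$, so

$$2C_{ij}\ge v_i^2+v_j^2-\varrho_{ij}^2\ge v_iv_j.$$

Take the part with the largest $\sum v_i^2$, and evaluate the Rayleigh quotient of the vector $(v_i)$ restricted to it. This gives

$$\operatorname{tr}C^{\mathcal I}\le2n\|C^{\mathcal I}\|_{op}\le4n\max\{\|C_1^{\mathcal I}\|_F,\ \operatorname{tr}C_2^{\mathcal I}\}.$$

Let $h=\sqrt K\gamma^2/E$. Call $\mathcal I$ *heavy* if $\operatorname{tr}C^{\mathcal I}>h$, and *light* otherwise. A heavy block satisfies $\operatorname{tr}C^{\mathcal I}\le(\operatorname{tr}C^{\mathcal I})^2/h$, and hence

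$$\operatorname{tr}C^{\mathcal I}\le16n^2\|C_1^{\mathcal I}\|_F^2/h+4n\operatorname{tr}C_2^{\mathcal I}.$$

By (A.2), the heavy blocks have total trace at most $(64n^2K^{-1/2}+4nK^{-1})E$. This is at most $\varepsilon E$ for large $K$.

*Step 5: independent resampling.* For a light block $\mathcal I$, define $W\ge1$ by

$$W^2=\max\Big\{1,\ \max_{i\in\mathcal I}\frac{f_i^2}{r_i^2},\ \frac\varepsilon h\sum_{i\in\mathcal I}f_i^2\Big\}.$$

By (A.5), $\mathbb EW^2\le\omega:=1+25\varepsilon$. The measure $\omega^{-1}W^2\,d\mathbb P$ therefore has mass at most one. Draw $\mathbf f$ from it and set $u_i=\pm\varphi_if_i/W$ on $\mathcal I$, with one fair random sign. With the remaining probability, set $\mathbf u=0$ on $\mathcal I$. Do this independently for all light blocks, and put $u_i=0$ elsewhere.

The weight $W^2$ cancels the division by $W$. On a light block, therefore,

$$\mathbb E\,u_iu_j=\varphi_i\varphi_jC_{ij}/\omega,\qquad |u_i|\le\varphi_ir_i,\qquad \sum_{i\in\mathcal I}u_i^2\le h/\varepsilon. \tag{A.6}$$

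We check admissibility. Let $r_j\le r_i$. If $r_j=0$, then $|u_i-u_j|\le r_i\le\varrho_{ij}$. If $i$ and $j$ share a block on which $\mathbf u\neq0$, then (A.4) gives

$$|u_i-u_j|\le\frac{\varphi_i|f_i-f_j|+|f_j|\,|\varphi_i-\varphi_j|}{W}\le(1+\varepsilon)\varrho_{ij}.$$

If they lie in different blocks, then (A.4) gives

$$|u_i|+|u_j|\le\varphi_i(r_j+\varrho_{ij})+\varphi_jr_j\le(1+2\varepsilon)\varrho_{ij}.$$

Hence $\mathbf g=\mathbf u/(1+2\varepsilon)$ belongs to $\mathcal F$.

*Step 6: the bounds in (b).* The restrictions of $\mathbf g$ to the blocks have squared norm at most $h/\varepsilon$. This is at most $K\gamma^2/E$ once $K\ge\varepsilon^{-2}$. By (A.3), Step 4 and (A.6),

$$\mathbb E\|\mathbf g\|^2\ge\frac{(1-3\varepsilon)E}{\omega(1+2\varepsilon)^2}\ge(1-32\varepsilon)E.$$

Finally, $\operatorname{Cross}(\mathbf g)$ is block diagonal, and $\|C_2^{\mathcal I}\|_F^2\le h\operatorname{tr}C_2^{\mathcal I}$ on light blocks. Thus

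$$\|\operatorname{Cross}(\mathbf g)\|_F\le\frac{\|C_1\|_F+\sqrt{h\operatorname{tr}C_2}}{\omega}\le\frac{1+K^{-1/2}+K^{-1/4}}{\omega}\,\gamma\le\gamma$$

for large $K$. All requirements on $K$ involve only $\varepsilon$, $m$ and $s$. ∎

## Appendix B. Proof of Proposition 2

By scaling, take $\sigma=1$; then $E\to\infty$. Put $Z=\boldsymbol\xi^TB\boldsymbol\xi-\operatorname{tr}B$ and $p_1=\max(\beta,1-\beta)$.

*A quantile bound.* For every $\varepsilon_1>0$ there is $c$ such that, for all $p\le p_1$ and either sign,

$$\mathbb P\Big(\pm Z>\sqrt2\,\big[z_p+\varepsilon_1(1+|z_p|)\big]\|B\|_F+c(1+z_p^2)\|B\|_{op}\Big)\le p. \tag{B.1}$$

For $p$ below some $p_0(\varepsilon_1)$, this follows from $z_p\sim\sqrt{2\log(1/p)}$ and the inequality [19, Lemma 1]

$$\mathbb P(\pm Z>2\|B\|_F\sqrt x+2\|B\|_{op}x)\le e^{-x}.$$

For $p\in[p_0,p_1]$, the Berry–Esseen theorem gives (B.1) when $\|B\|_{op}/\|B\|_F$ is below a small constant. Otherwise Chebyshev's inequality gives it for large $c$.

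*The quadratic measure.* Fix $\varepsilon\le1/8$. We have $1+|z_\alpha|+|z_\beta|=O(z)$, $\sqrt2z\|B\|_F\le E$ and $z^2\ll E$. Also, $z_{(1-\delta)p}-z_p\to0$ as $\delta\to0$, uniformly in $p\le p_1$. So (B.1) provides a fixed $\delta>0$ such that eventually

$$\mathbb P\big(Z>\sqrt2z_\alpha\|B\|_F+\varepsilon E\big)\le(1-\delta)\alpha,\qquad \mathbb P\big(Z<-\sqrt2z_\beta\|B\|_F-\varepsilon E\big)\le(1-\delta)\beta.$$

Let $q=\operatorname{tr}B+\sqrt2z_\alpha\|B\|_F+\varepsilon E$. The rule $\mathbf w^TB\mathbf w>q$ accepts noise with probability at most $(1-\delta)\alpha$. In particular, $q\ge0$.

Now let $\mathbf w=\mathbf f+\boldsymbol\xi$ with $\|H\mathbf f\|^2\ge(1+8\varepsilon)E$. We may assume that $\mathbf f\in\mathcal F_0$. Then

$$\mathbf f^TB\mathbf f\ge\|\mathbf f\|^2-U(B)\ge\|\mathbf f\|^2-E+\sqrt2z\|B\|_F.$$

The term $2\mathbf f^TB\boldsymbol\xi$ has standard deviation at most $2K\|\mathbf f\|$. It exceeds $-\varepsilon\|\mathbf f\|^2$ with probability $1-o(1)$, uniformly in $\mathbf f$. Hence, with probability at least $1-(1-\delta)\beta-o(1)$,

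$$\mathbf w^TB\mathbf w-q\ge(1-\varepsilon)\|\mathbf f\|^2-(1+2\varepsilon)E\ge\varepsilon\|\mathbf f\|^2. \tag{B.2}$$

This proves the first claim.

*The normalized measure.* The additional assumptions give $q=O(E^2/z^2)$ and $z\ll\sqrt d$. By the same tail inequality, there is $d_-=d-O(z\sqrt d)$ with $\mathbb P(\|H\boldsymbol\xi\|^2<d_-)\le\delta\alpha$. The rule $D_B<1-q/d_-$ therefore accepts noise with probability at most $\alpha$.

For $\mathbf w$ as above, Chebyshev's inequality gives $\|H\mathbf w\|^2\le d+O(\sqrt d)+2\|\mathbf f\|^2$ with probability at least $1-\delta\beta/2$. On that event,

$$\frac q{d_-}\|H\mathbf w\|^2\le q+O\Big(\frac{qz}{\sqrt d}\Big)+O\Big(\frac qd\Big)\|\mathbf f\|^2=q+o(\|\mathbf f\|^2).$$

Together with (B.2), this proves the second claim. ∎

## Appendix C. Proof of Proposition 3

The argument is of the local asymptotic normality type used in [4]. Take $\sigma=1$. Let $\mathbb E_0$ and $\mathbb E_1$ denote expectation under the laws of $\boldsymbol\xi$ and $\mathbf g+\boldsymbol\xi$.

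The likelihood ratio is a product $\Lambda=\prod_j\Lambda_j$, whose factors are independent under $\mathbb E_0$. With $\mathbf g_j'$ an independent copy of $\mathbf g_j$,

$$\chi_j:=\mathbb E_0(\Lambda_j-1)^2=\mathbb E\cosh\langle\mathbf g_j,\mathbf g_j'\rangle-1=\big(\tfrac12+o(1)\big)\|\operatorname{Cross}(\mathbf g_j)\|_F^2.$$

Thus $\max_j\chi_j\to0$, and $\Delta^2:=\sum_j\chi_j\le(1+o(1))(1-\varepsilon)^2z^2$.

Nelson's inequality [20] states that the Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$. This operator maps the likelihood ratio of $\sqrt3\,\mathbf g_j$ to $\Lambda_j$. So, for small $h$,

$$\mathbb E_0(\Lambda_j-1)^4\le\big(\mathbb E\cosh(3\langle\mathbf g_j,\mathbf g_j'\rangle)-1\big)^2\le100\chi_j^2,$$

and therefore $\mathbb E_0|\Lambda_j-1|^3\le10\chi_j^{3/2}$.

For fixed $p\in(0,2)$, the second-order Taylor remainder of $x^p$ at $1$ is $O(|x-1|^3)$ on $[0,\infty)$. It follows that

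$$\log\mathbb E_0\Lambda^p=\big(\tfrac12p(p-1)+o(1)\big)\Delta^2. \tag{C.1}$$

Let $\pi$ be the probability of accepting $\mathbf g+\boldsymbol\xi$. By passing to subsequences, it suffices to treat two cases.

If $z\to\infty$, then $\log(1/\alpha)\sim z^2/2$. Hölder's inequality with $p=1+\varepsilon$ gives $\pi^p\le\alpha^{p-1}\mathbb E_0\Lambda^p$. This tends to zero by (C.1), because $p(1-\varepsilon)^2<1$.

If $z$ and $\Delta$ converge, denote the limits of $z$, $\Delta$ and $\alpha$ by the same letters. Since $\mathbb E_1\Lambda^{p-1}=\mathbb E_0\Lambda^p$, (C.1) shows that $\log\Lambda$ converges in law under $\mathbb E_1$ to $\mathcal N(\Delta^2/2,\Delta^2)$. For every $c>0$,

$$\pi\le c\alpha+\mathbb E_1(1-c/\Lambda)_+.$$

The integrand is a bounded continuous function of $\log\Lambda$. For $c=\exp(\Delta z_\alpha-\Delta^2/2)$, the right side converges to $\Phi(\Delta-z_\alpha)\le\Phi(z_\beta-\varepsilon z)$. ∎

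## Appendix D. Proof of Proposition 4

The bound $R\le G$ is (4). Rescale the template so that $L=1$.

*The case $m=s=1$.* The *tent* of an open interval or half-line $\mathcal J$ is the vector $(\operatorname{dist}(t_i,\mathbb R\setminus\mathcal J))_i$. A combination of tents of disjoint intervals with coefficients in $[-1,1]$ belongs to $\mathcal F$.

For $n\ge2$, let $\lambda_n$ be the supremum of the $\lambda$ for which $n$ disjoint intervals all have tents of squared norm at least $\lambda$. It is finite, and it vanishes for $n>d$. We claim that

$$R\ge\min\{(n-1)\lambda_n,\ \gamma\sqrt{n-1}\},\qquad Q_{n-1}\le n\lambda_n. \tag{D.1}$$

For the first bound, take $0<\lambda<\lambda_n$. Shrink $n$ such tents to squared norm $\lambda$, and add them with independent random signs. The cross-product matrix is $\lambda$ times a projection of rank $n$. After centering, its nonzero eigenvalues are $\lambda$, repeated $n-1$ times, and possibly one smaller or equal value.

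The trace is thus at least $(n-1)\lambda$, and at least $\sqrt{n-1}$ times the Frobenius norm. If that norm exceeds $\gamma$, scale it down to $\gamma$. This proves the first bound.

For the second bound, take $\lambda>\lambda_n$. Starting from $c_0=-\infty$, choose $c_k$ so that the tent of $(c_{k-1},c_k)$ has squared norm exactly $\lambda$, for as long as this is possible. At least one and at most $n-1$ points are chosen. By continuity, the tent of the remaining half-line has squared norm less than $\lambda$. The squared norms of all these tents add up to $\sum_i\min_k(t_i-c_k)^2$, so $Q_{n-1}\le n\lambda$.

Now take the smallest $n\ge2$ with $\lambda_n\sqrt{n-1}\le\gamma$. By (D.1), $(n-1)\lambda_n\le R$. Also $\gamma\sqrt{n-2}\le R$, trivially if $n=2$, and by (D.1) at $n-1$ otherwise. Hence

$$G\le n\lambda_n+\gamma\sqrt{n-2}\le2R+\lambda_n\le2R+\gamma.$$

*The general case.* We adapt the radii and the greedy rule of Mettu and Plaxton [16], whose relation to the facility location cost is due to [17]. With $\varrho$ as in Appendix A and $\lambda>0$, put

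$$r_i=\min\{r>0:\ r^2\,\#\{j:\varrho_{ij}\le r\}\ge\lambda\},\qquad S=\sum_ir_i^2.$$

Inclusion of balls gives $|r_i-r_j|\le\varrho_{ij}$. Multiplying $\lambda$ by $x\ge1$ multiplies $r_i$ by a factor in $[1,\sqrt x]$. So $S$ is continuous in $\lambda$, and we can choose $\lambda$ with $\lambda S=\gamma^2$.

Scan the pixels by increasing $r_i$, and make $i$ a center if no earlier center is within $\varrho$-distance $2r_i$. If $b$ centers result, then $Q_b\le4S$. The balls of radius $r_j$ around the centers $j$ are disjoint.

Every $i$ in such a ball has $r_i\ge r_j/2$. Otherwise some center $j'$ with $r_{j'}\le r_i<r_j$ would lie within $2r_i$ of $i$, and hence within $2r_j$ of $j$. Therefore $S\ge b\lambda/4$, and

$$G\le4S+\gamma\sqrt{4S/\lambda}=6S.$$

Next scan the pixels by decreasing $r_i$. Select $i$ if $\varrho_{ij}>r_j/8$ for all previously selected $j$. For each selected $j$, let $\mathbf g_j\in\mathcal F$ have coordinates $(r_j/4-\varrho_{ij})_+$. The minimality of $r_j$ gives $\|\mathbf g_j\|^2<\lambda$. At each pixel $i$, some $\mathbf g_j$ is at least $r_i/8$.

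If $\mathbf g_j$ is nonzero at $i$, then $4r_i/5<r_j<4r_i/3$. All such $j$ lie within $r_i/3$ of $i$ and are more than $r_i/10$ apart. By a volume comparison, there are at most $n=n(m,s)$ of them.

With independent random signs, $\sum_j\pm\mathbf g_j/(2n)$ therefore belongs to $\mathcal F$. Its cross-product matrix $C$ satisfies

$$\|C\|_{op}\le\lambda,\qquad S/(256n^2)\le\operatorname{tr}C\le S,$$

so $\|C\|_F^2\le\lambda S=\gamma^2$. Centering gives $R\ge S/(256n^2)-\gamma$. Hence $G\le1536n^2(R+\gamma)$. ∎

## Appendix E. Proof of Corollary 1

Consider square integrable random functions on $[0,1]$ whose $s$-Hölder constant is at most $1$. Let $\rho(x)$ be the supremum of the traces of their cross-product operators on $L^2[0,1]$, subject to Hilbert–Schmidt norm at most $x$. Splitting off the mean shows that $\rho(x)\le x+1$. Define

$$F(x)=\rho(x)\,x^{-4s/(4s+1)},\qquad \kappa_s=\inf_{x>0}F(x). \tag{E.1}$$

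*Existence of the limit.* Replace $f(y)$ by $n^sf((j+y)/n)$, with $j$ uniform on $\{0,\dots,n-1\}$. This multiplies the trace by $n^{2s}$. By the triangle and Cauchy–Schwarz inequalities, it multiplies the Hilbert–Schmidt norm by at most $n^{2s+1/2}$. Hence $F(x)\le F(n^{2s+1/2}x)$.

Given $x_0>0$, take the largest $n$ with $n^{2s+1/2}x\le x_0$. Since $\rho$ is nondecreasing, $\limsup_{x\to0}F(x)\le F(x_0)$. Thus $F(x)\to\kappa_s$ as $x\to0$. A sum of $n$ disjoint bumps with random signs has trace of order $n^{-2s}$ and Hilbert–Schmidt norm of order $n^{-2s-1/2}$, so $\kappa_s>0$.

*Discretization.* Give $\mathbb R^d$ the norm $\|\cdot\|/\sqrt d$. Averaging over the $d$ cells maps functions to vectors. Linear interpolation, constant near the ends, maps vectors to functions. Both maps are linear contractions and preserve the Hölder bound. For interpolation, this follows by writing it as the expectation of rounding after a uniform shift, and using Jensen's inequality.

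On the Hölder class, both maps change the norm by at most $d^{-s}$. Let $R^\circ\in[R,R+\gamma]$ be the version of $R$ without centering. Then

$$\left|\sqrt{R^\circ/(L^2d)}-\sqrt{\rho\big(\gamma/(L^2d)\big)}\right|\le d^{-s}\ll N^{-s}.$$

Therefore $R=(\kappa_s+o(1))\gamma\sqrt N$, and Theorem 1 applies.

*Upper bound on $\kappa_1$.* We use Ermakov's weights [5]. The cosine coefficients of a $1$-Lipschitz function satisfy $\sum_j\pi^2j^2\hat f_j^2\le1$. Taking $B$ diagonal with entries $(1-j^2/J^2)_+$ gives

$$\rho(x)\le(\pi J)^{-2}+x\sqrt{8J/15+1}.$$

Optimizing $J$ as $x\to0$ yields $\kappa_1\le\sqrt{5/6}\,(\sqrt{30}/\pi^2)^{1/5}<0.812$.

*Lower bound on $\kappa_1$.* Let $T$ be the triangular wave with mean zero, period $2$ and slopes $\pm1$. Take $f(y)=T(Yy+V)/Y$. Here $V$ is uniform on $[0,2]$, and $Y$ is independent with density $\frac{15}{2J^3}u^2(1-u^2/J^2)$ on $[0,J]$.

By the Fourier series of $T$, the covariance function of $f$ is

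$$\frac5{8J^3}\sum_{k\text{ odd}}\frac{96}{\pi^4k^4}\,\psi(ky),\qquad \psi(y)=\int_0^J\Big(1-\frac{u^2}{J^2}\Big)\cos(\pi uy)\,du.$$

The weights $96/(\pi^4k^4)$ sum to one, $\psi(0)=2J/3$, and $\int_{\mathbb R}\psi^2=8J/15$. So the trace is $5/(12J^2)$, and the Hilbert–Schmidt norm is at most $\sqrt{5/24}\,J^{-5/2}$. Hence $\kappa_1\ge\frac5{12}(24/5)^{2/5}>0.780$.

*Binning.* For $s=1$, a bin of $n$ consecutive values costs $(n^3-n)/(12d^2)$. Thus $Q_b\ge(d/b^2-1/d)/12$, with asymptotic equality for $b\ll d$. Minimizing $L^2d/(12b^2)+\gamma\sqrt b$ gives the stated $\hat b$ and $G\sim\frac54\,3^{-1/5}\gamma\sqrt N$. Theorem 2 completes the proof. ∎
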